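# A total-variation algorithm for event-specific effects under a confounding frailty

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the event-stratified Cox model, a covariate effect can appear to change between recurrences merely because later recurrences select frail subjects. We show that the within-subject changes can be estimated at the same rate as if the frailty were observed. The frailty is multiplicative and constant in time. Its distribution is unspecified, and it may be associated with both the covariates and the length of follow-up. We assume a fixed number $B\ge3$ of strata, smooth baselines, bounded and well-conditioned covariates, bounded total variation, and a frailty that is non-degenerate, given the covariates, among subjects completing follow-up. If $p$ covariate effects have $k$ change-points in all, a total-variation estimator has squared error of order $k\log p/n$ in finite samples. This is minimax optimal when $k\le p^{1/2}$ and $k^2\log p\le n$. Thresholding recovers the number and locations of sufficiently large changes. For a randomized treatment with follow-up that preserves balance, the effects themselves are estimated at the same rate. The estimator solves a non-convex problem, whose computation is not addressed.

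## 1. Introduction

A treatment that prevents a first tumour, seizure or infection need not act in the same way on the later ones. To study this, Prentice et al. (1981) gave each recurrence its own baseline function and regression coefficients. Bouaziz & Guilloux (2013) penalized the total variation of each coefficient across recurrences. In bladder tumour data, they found that pyridoxine appeared protective for three recurrences and harmful afterwards. Their theory is asymptotic, and they asked for finite-sample results and for results on the number and locations of the change-points.

Interpreting such a change-point raises a further difficulty. Subjects at risk of a fourth event have been selected by three earlier ones, so the coefficients can change when the effect on every individual is constant. The confusion between heterogeneity and dependence on past events goes back to Feller (1943) and Bates & Neyman (1952). Kelly & Lim (2000) examine by simulation how heterogeneity affects stratified Cox models.

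Existing remedies restrict one of the two mechanisms. Box-Steffensmeier & De Boef (2006) and Peña et al. (2007) use a gamma frailty independent of the covariates. Wang et al. (2001) leave the frailty unspecified and let it govern censoring, but take the events to be Poisson given the frailty. Abbring et al. (2003) develop nonparametric tests when each event multiplies a common baseline by a constant. For gap times, where the clock restarts at each event, Honoré (1993) proves identification with an unrestricted frailty, and Horowitz & Lee (2004) study estimation with a common baseline. Oracle inequalities are available for the lasso in the Cox model (Huang et al., 2013) and for total-variation estimation of an intensity (Alaya et al., 2015), in models without frailty.

We keep the calendar time scale and the unspecified event-specific baselines of Prentice et al. (1981), and add a time-constant frailty that may be confounded with the covariates. The coefficients are then unidentifiable. Their successive differences, on which the total-variation penalty acts, remain identifiable. Our main result is an inequality, free of the dimension, that bounds the error in these differences by a distance between characteristic functions of the data. It requires three strata, smoothness and boundedness conditions, a well-conditioned design and a non-degenerate frailty. It requires no continuity of the frailty distribution in the covariates. We deduce an oracle inequality at the minimax rate and the recovery of large enough change-points. To our knowledge, no rate of convergence was known in this model, even for one binary covariate.

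Section 2 presents the model and the algorithm. The results are stated in Section 3 and discussed in Section 4. The proofs are in the Appendix.

## 2. Model and algorithm

### 2.1. Model

The study period is scaled to $[0,1]$. A subject has a row vector of covariates $X\in[-1,1]^p$, an unobserved frailty $Z>0$, and a time $T$ at which death or censoring ends follow-up. Fix $B\ge3$. Given $(X,Z,T)$, the first $B$ events occur at the jump times $U_1<\dots<U_B$ of a counting process $N^*$ whose intensity on $\{N^*(t-)=s-1\}$ is

$$
Z\,\alpha(t,s)\exp\{X\beta(s)\},\qquad s=1,\dots,B. \tag{1}
$$

Thus follow-up may depend on the events through $(X,Z)$, as in Wang et al. (2001). We observe $n$ independent copies of $\{X,\,T,\,N^*(t\wedge T),\,t\le1\}$.

A *specification* $\theta$ consists of $\alpha$, $\beta$ and the joint law of $(X,Z,T)$. Any positive function of $X$ can be absorbed into $Z$, so we normalize $\beta(1)=0$. In particular, effects common to all events need not be linear or sparse. The parameter of interest is the vector $\Delta\beta\in\mathbb R^{p(B-1)}$ with entries $\Delta\beta^j(s)=\beta^j(s)-\beta^j(s-1)$. A nonzero entry is a *change-point*. The penalty of Bouaziz & Guilloux (2013) is

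$$
\sum_{j=1}^p\mathrm{TV}(\beta^j)=\sum_{j=1}^p\sum_{s=2}^B|\Delta\beta^j(s)|=\|\Delta\beta\|_1 .
$$

Fix a constant $M\ge4$.

**Assumption 1.** Each $\alpha(\cdot,s)$ takes values in $[1/M,M]$ and has seven continuous derivatives bounded by $M$. Moreover $\|\Delta\beta\|_1\le M$.

**Assumption 2.** Almost surely,
$$
\inf_{z\in\mathbb R}E\{(Z-z)^2\,\mathbf 1(1/M\le Z\le M,\ T\ge1)\mid X\}\ge 1/M .
$$

**Assumption 3.** For every unit vector $b$, $\operatorname{var}(Xb)\ge1/M$ and $E[\{(X-EX)b\}^4]\le M$.

Let $\Theta$ be the set of specifications satisfying Assumptions 1 and 2. Assumption 2 says that, at each covariate value, a fixed proportion of subjects complete the study with moderate frailties that are not all equal. No moment of $Z$ needs to be finite. The following version of Feller's example shows that the assumption cannot be dropped.

**Example 1.** Let $X$ be uniform on $\{0,1\}$, $T=1$, $\alpha=1$ and $\beta=0$. Given $X$, let $Z$ be gamma with shape $1+X$ and rate 1. Given the observed past, $Z$ is gamma with shape $1+X+N^*(t-)$ and rate $1+t$. The observed intensity of the $s$th event is therefore
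$$
\frac{s+X}{1+t}=\frac{s}{1+t}\exp\{X\log(1+1/s)\}.
$$
The stratified Cox model without frailty holds exactly, with a change-point at every event, although there is none within subjects. Both descriptions satisfy Assumptions 1 and 3 for large $M$. Only the first satisfies Assumption 2.

### 2.2. Inference without the frailty distribution

Fix $X=x$ and write $r_s(t)=\alpha(t,s)\exp\{x\beta(s)\}$. Among subjects with $T\ge1$, let $F(v,u,t)$ be the density of a first event at $v$ and a second at $u$, with no third event by time $t$. Let $\rho(v,u,t)$ be the observed intensity of the third event after this history. Since $\rho/r_3(t)$ is the conditional mean of $Z$, differentiating the likelihood gives

$$
\partial_u\log F(v,u,t)=\frac{r_2'(u)}{r_2(u)}-\frac{r_2(u)-r_3(u)}{r_3(t)}\,\rho(v,u,t). \tag{2}
$$

Two observable quantities are thus related by a line that involves neither $v$ nor the frailty distribution. This is a moment restriction in the spirit of Bonhomme (2012). If $\rho$ varies with $v$, the first event time acts as an instrument and determines the slope. Letting $t$ decrease to $u$ then gives $r_2/r_3$.

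This argument alone does not give a parametric rate. It uses a density derivative at a boundary, and it conditions on the exact value of $X$. It also fails when $r_1=r_2$, because $\rho$ is then free of $v$. Our proofs combine averaged versions of (2) with its analogues for the first event time.

### 2.3. A total-variation algorithm

Let $O=(X,U_1\wedge1,\dots,U_B\wedge1)$, which is observed when $T\ge1$. For $\omega\in\mathbb R^{p+B}$ define

$$
\varphi_\theta(\omega)=E_\theta\{\mathbf 1(T\ge1)e^{\mathrm iO\omega}\},\qquad
\|\varphi\|_*=\sup_\omega\frac{|\varphi(\omega)|}{1+\|\omega\|_1},
$$

and let $\varphi_n$ be the empirical version of $\varphi_\theta$. For $y>0$, put

$$
\lambda_n=21\left\{\frac{\log(2p+2B)+y}{n}\right\}^{1/2}.
$$

The estimator $\hat\theta$, with coefficients $\hat\beta$, is any feasible point whose objective is within $\lambda_n$ of the infimum in the problem

$$
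\text{minimize }\sum_{j=1}^p\mathrm{TV}(\beta^j)\quad\text{over }\theta\in\Theta\text{ such that }\|\varphi_\theta-\varphi_n\|_*\le\lambda_n . \tag{3}
$$

If no point is feasible, set $\hat\beta=0$. The constrained form follows Candès & Tao (2007), and fitting by characteristic functions is classical (Feuerverger & McDunnough, 1981).

## 3. Finite-sample results

From now on, $C$ and $c$ denote positive constants that depend only on $M$ and $B$.

**Theorem 1.** Let $\theta,\tilde\theta\in\Theta$, and suppose that $\theta$ satisfies Assumption 3. Then
$$
\|\Delta\tilde\beta-\Delta\beta\|_2^2\le C\,\|\Delta\tilde\beta-\Delta\beta\|_1\,\|\varphi_{\tilde\theta}-\varphi_\theta\|_* .
$$

In particular $\Delta\beta$ is identified, and for fixed $p$ it is a Lipschitz function of $\varphi_\theta$. The inequality is global. It includes mixed Poisson processes, for which the instrument of Section 2.2 carries no information.

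Write $\theta_0$ for the true specification, and let
$$
R_n=\lambda_n^2+\lambda_n\sum_{j=1}^p\sum_{s=2}^B\min\{\lambda_n,|\Delta\beta_0^j(s)|\}.
$$

**Theorem 2.** Suppose that $\theta_0$ satisfies Assumptions 1–3. For all $n$, $p$ and $y$, the following statements hold with probability at least $1-e^{-y}$, for every choice of $\hat\theta$.

1. We have $\|\Delta\hat\beta-\Delta\beta_0\|_2^2+\lambda_n\|\Delta\hat\beta-\Delta\beta_0\|_1\le CR_n$.

2. Suppose that $\beta_0$ has $k$ change-points, all larger than $2t_n$ in absolute value, where $t_n\ge C(k+1)^{1/2}\lambda_n$. Then they are exactly the pairs $(j,s)$ with $|\Delta\hat\beta^j(s)|>t_n$, and their signs are estimated correctly.

At a fixed confidence level, the squared error with $k\ge1$ change-points is of order $k\log(2p)/n$. The estimator (3) does not use $k$. For fixed $p$ and $\theta_0$, the choices $y=\log n$ and $t_n=n^{-1/4}$ recover the number and locations of the change-points with probability tending to one.

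**Theorem 3.** Suppose that $1\le k\le p/4$ and $k^2\log(p/k)\le n$. For any estimator $\check\beta$, there is a specification satisfying Assumptions 1–3, with $k$ change-points, under which
$$
\mathrm{pr}\{\|\Delta\check\beta-\Delta\beta\|_2^2\ge c\,k\log(p/k)/n\}\ge c .
$$
This remains true if the frailties are observed and the baselines are known.

In this range, when $k\le p^{1/2}$, confounding, informative follow-up and unknown baselines together cost only a constant factor.

To decide whether a treatment is harmful at some recurrence, one also needs its effect on the first event. Randomization supplies it.

**Assumption 4.** The covariate $X^1$ takes the values 0 and 1, each with probability at least $1/M$. For some $\kappa\in[-M,M]$, the law of $Z\exp(-\kappa X^1)$ given $\{T\ge1,X^1=j\}$ is the same for $j=0$ and $j=1$.

This holds if $Z=Z_0\exp(\kappa X^1)$, the treatment is independent of the pre-treatment frailty $Z_0$, and $\mathrm{pr}(T\ge1\mid Z_0,X^1)$ is a function of $Z_0$ times a function of $X^1$. The within-subject log intensity ratio for the $s$th event is then $\kappa+\beta^1(s)$.

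**Theorem 4.** Suppose that $\theta_0$ satisfies Assumptions 1–4, and restrict (3) to specifications satisfying Assumption 4. With probability at least $1-e^{-y}$, the conclusions of Theorem 2 hold and
$$
\max_{s\le B}\{\hat\kappa+\hat\beta^1(s)-\kappa_0-\beta_0^1(s)\}^2\le CR_n .
$$

## 4. Discussion

Theorems 2 and 3 answer the two questions of Bouaziz & Guilloux (2013) for the frailty version of their multiplicative model. Our target differs from theirs. Their coefficients compare the subjects who have reached a given recurrence, whereas ours describe changes within a subject. Example 1 shows that the two can disagree about the existence of every change-point.

We have not treated the additive model, time-varying covariates or frailties, or death caused directly by past events. The constants are not explicit and may be large, and seven derivatives are probably more than necessary. The estimator uses $M$ and discards subjects who do not complete the study period. Problem (3) shows what is statistically attainable. A tractable version, and its numerical evaluation, remain to be developed.

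## Appendix: Proofs

### A local comparison

Fix $\theta,\tilde\theta\in\Theta$. A tilde marks quantities computed under $\tilde\theta$. Put
$$
\varepsilon=\|\varphi_{\tilde\theta}-\varphi_\theta\|_*,\qquad \delta=\Delta\tilde\beta-\Delta\beta,\qquad b(s)=\tilde\beta(s)-\beta(s),\qquad a_0=e^{-2M}/(8M^2).
$$
Then $\|b(s)\|_1\le\|\delta\|_1\le2M$. For a number $\nu\in(0,3M]$, define
$$
V(x)=\big(x\beta(s),\ xb(s)/\nu\big)_{s=2,\dots,B}\in\mathbb R^{2B-2}.
$$
Call $x_0\in[-1,1]^p$ an $(\eta,m_0)$-*point* if $\mathrm{pr}_\theta\{\|V(X)-V(x_0)\|_\infty\le\eta/2\}\ge m_0>0$. Constants denoted by $K$ may depend on $\eta$ and $m_0$, as well as on $M$ and $B$. The constants $C$ and $c$ do not depend on $\eta$ or $m_0$.

**Proposition A1.** There is $\eta_0>0$, depending only on $M$ and $B$, with the following property. Let $0<\eta\le\eta_0$, let $x_0$ be an $(\eta,m_0)$-point, and set
$$
e_s(t)=\log\{\tilde\alpha(t,s)/\alpha(t,s)\}+x_0b(s).
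$$
For every $\psi$ supported in $[a_0,1/2]$ with $\|\psi\|_{C^6}\le1$,
$$
\Big|\int\psi e_1'\Big|+\sum_{s=2}^B\Big|\int\psi(e_s-e_{s-1})\Big|\le C\eta\nu+K\varepsilon(1+\|\delta\|_1/\nu). \tag{A1}
$$

The next three subsections prove this proposition. The left side of (A1) is at most $C$. We may therefore assume that $\varepsilon(1+\|\delta\|_1/\nu)$ is below any given positive constant depending on $M,B,\eta,m_0$.

### A key relation

Fix $s\le B-2$ and $a\in[a_0/2,1/2]$. Time variables satisfy $a\le v\le u\le t\le a+h$, where $h\le a_0$ is chosen below. For $i=1,2,3$, let
$$
r_i(t,x)=\alpha(t,s+i-1)e^{x\beta(s+i-1)},\qquad q_i=\tilde r_i/r_i,
$$
and let $d_i=r_i-r_{i+1}$ for $i=1,2$. For $1\le i\le k\le2$, define

$$
\begin{aligned}
\xi_{ik}(u,t,x)&=\tilde d_i(u,x)-q_{k+1}(t,x)d_i(u,x)\\
&=r_i(u,x)\{q_i(u,x)-q_{k+1}(t,x)\}-r_{i+1}(u,x)\{q_{i+1}(u,x)-q_{k+1}(t,x)\}.
\end{aligned}\tag{A2}
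$$

An omitted $x$ means $x=x_0$, so that $\log q_i=e_{s+i-1}$. The logarithmic time derivatives of $r_i$ and $q_i$ do not depend on $x$. A function of the time variables is *regular* if its $C^6$ norm is at most $C$.

Let $w(x)=\chi[\{V(x)-V(x_0)\}/\eta]$. Here $\chi$ is a fixed smooth function with values in $[0,1]$, equal to one on $[-1/2,1/2]^{2B-2}$ and supported in $[-1,1]^{2B-2}$. Let $\zeta$ be a smooth function with values in $[0,1]$, equal to one on $[0,a/2]$ and zero on $[a,\infty)$, obtained by rescaling a fixed function. With $U_0=0$, put
$$
\pi(x,z)=E\{\zeta(U_{s-1})\mathbf 1(U_s>a)\mid X=x,Z=z\}.
$$
The likelihood of (1) shows that $\pi\le C(1+z)^Be^{-cz}$, and that $\pi\ge c$ for $z\in[1/M,M]$. Define

$$
\begin{aligned}
\Lambda_1&=\mathbf 1(T\ge1)\,w(X)\pi(X,Z)\,Zr_1(v,X)\exp\Big\{-Z\Big(\int_a^vr_1+\int_v^tr_2\Big)\Big\},\\
\Lambda_2&=\mathbf 1(T\ge1)\,w(X)\pi(X,Z)\,Z^2r_1(v,X)r_2(u,X)\exp\Big\{-Z\Big(\int_a^vr_1+\int_v^ur_2+\int_u^tr_3\Big)\Big\},
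\end{aligned}
$$

where the integrated rates are evaluated at $X$. Set
$$
F_k=E\Lambda_k,\qquad G_k[f]=E\{\Lambda_kZr_{k+1}(t,X)f(X)\},\qquad \langle Y\rangle_k=E(\Lambda_kY)/F_k .
$$
By the Markov property given $(X,Z,T)$, $F_k$ is a weighted density of events $s,\dots,s+k-1$ with no further event by time $t$. Likewise, $G_k[f]$ is a weighted density with the next event at $t$. Finally, let

$$
\begin{aligned}
H_0(v,u,t)&=(q_2'/q_2)(u)-\big\langle Z\xi_{22}(u,t,X)/q_3(t,X)\big\rangle_2,\\
H_k&=(q_1'/q_1)(v)-\big\langle Z\xi_{1k}(v,t,X)\big\rangle_k^{\sim}\qquad(k=1,2).
\end{aligned}
$$

Here $H_1$ is a function of $(v,t)$ and $H_2$ is a function of $(v,u,t)$.

**Lemma A1.** For a suitable $K$, put $\varepsilon_*=K\varepsilon(1+\|\delta\|_1/\nu)$. Then $|\int\psi H_j|\le\varepsilon_*\|\psi\|_{C^4}$ for $j=0,1,2$ and every $\psi$ supported in the interior of the domain of $H_j$.

*Proof.* Let $\gamma$ be a difference of two of the vectors $\beta(1),\dots,\beta(B)$, or of two of the vectors $\tilde\beta(1),\dots,\tilde\beta(B)$. For a $C^3$ function $\Phi$ on $\mathbb R^3$, we claim that

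$$
\Big|(E-\tilde E)\big\{\mathbf 1(T\ge1)w(X)e^{X\gamma}\zeta(U_{s-1})\Phi(U_s\wedge1,U_{s+1}\wedge1,U_{s+2}\wedge1)\big\}\Big|
\le K\varepsilon(1+\|\delta\|_1/\nu)\|\Phi\|_{C^3}. \tag{A3}
$$

Indeed, $w(x)e^{x\gamma}$ is a smooth compactly supported function of $V(x)-V(x_0)$, whose derivatives of any fixed order are bounded by $K$. A frequency $\omega$ for $V(x)$ corresponds to a frequency for $x$ of $\ell_1$ norm at most $\|\omega\|_1\max(M,\|\delta\|_1/\nu)$. We may multiply $\zeta$ and $\Phi$ by fixed smooth cut-offs equal to one on $[0,1]$ and $[0,1]^3$. The Cauchy–Schwarz inequality and Plancherel's identity then give $\int(1+\|\omega\|_1)|\hat\Phi(\omega)|\,d\omega\le C\|\Phi\|_{C^3}$. Fourier inversion in each factor proves (A3).

Assumption 2 implies that $\mathrm{pr}(1/M\le Z\le M,T\ge1\mid X)\ge M^{-3}$. Taking $\gamma=0$ and $\Phi=1$ in (A3), we may thus assume $\tilde Ew(X)\ge cm_0$. Also $Ew(X)\ge m_0$. By the bounds on $\pi$, the functions $F_k/Ew(X)$ and $\tilde F_k/\tilde Ew(X)$ are regular and at least $c$.

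Write $(t_1,t_2)=(v,u)$, $A_i=(r_i'/r_i)(t_i)$ and $f_{ik}(x)=d_i(t_i,x)/r_{k+1}(t,x)$. Differentiating $\Lambda_k$ gives
$$
\partial_{t_i}F_k-A_iF_k+G_k[f_{ik}]=0,
$$
and the same relation holds with tildes throughout. Applying the relation of each specification to the densities of the other, we obtain

$$
\begin{aligned}
-F_2H_0&=\partial_u(F_2-\tilde F_2)-\tilde A_2(F_2-\tilde F_2)+(G_2-\tilde G_2)[\tilde f_{22}],\\
\tilde F_kH_k&=\partial_v(\tilde F_k-F_k)-A_1(\tilde F_k-F_k)+(\tilde G_k-G_k)[f_{1k}].
\end{aligned}
$$

Multiply by $\psi/F_2$ or $\psi/\tilde F_k$, and integrate the derivative term by parts. Each $f_{ik}$ and $\tilde f_{ik}$ is a sum of two regular functions multiplied by factors $e^{x\gamma}$. Every resulting term therefore has the form (A3). Specifically, integrating $G_2$ against a function $g$ corresponds to $\Phi=g$, and integrating $F_2$ against $g$ corresponds to $\Phi(v,u,z)=\int_0^zg(v,u,t)\,dt$. The case $k=1$ is the same with one variable fewer. In all cases $\|\Phi\|_{C^3}\le K\|\psi\|_{C^4}$. ∎

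We also need bounds on the conditional moments. The factors $\alpha(v,s)$ and $\alpha(u,s+1)$ cancel in $\langle\cdot\rangle_k$, so the time variables enter only through integrals of the baselines. If $j\le2$ and $|f|\le C$ on the support of $w$, the bounds on $\pi$ show that $\langle Z^jf(X)\rangle_k$ has $C^8$ norm at most $C$. The same holds under $\tilde\theta$. These bounds do not involve $\eta$, because numerator and denominator both scale with the mean of $w(X)$.

Put $\mu=\langle Z\rangle_2$, $\sigma^2=\langle(Z-\mu)^2\rangle_2$ and $\tilde\mu_k=\langle Z\rangle_k^\sim$. For $h$ and $\eta_0$ small enough, depending only on $M$ and $B$,

$$
\mu\ge c,\qquad\sigma^2\ge c,\qquad\tilde\mu_2-\tilde\mu_1\ge c. \tag{A4}
$$

The first two bounds follow from Assumption 2. For the third, take $v=u=t=a$. Then $\tilde\Lambda_2=\tilde\Lambda_1Z\tilde r_2(a)\{1+O(\eta)\}$, and hence
$$
\tilde\mu_2-\tilde\mu_1=\langle(Z-\tilde\mu_1)^2\rangle_1^\sim/\tilde\mu_1+O(\eta).
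$$
This is at least $c$ by Assumption 2 for $\tilde\theta$. Regularity extends the bound to a window of fixed length $h$.

### Two technical lemmas

Let $0<\ell\le h/3$. A *test function at scale* $\ell$ in $j\le4$ variables is a $C^6$ function supported on a product of $j$ intervals of length $\ell$, whose derivatives of order $m\le6$ are bounded by $\ell^{-j-m}$. It is $L$-*separated* if these intervals lie in $[a,a+h]$ in increasing order, at distance at least $L\ell$ from each other and from the endpoints. Put
$$
\mathcal U=\{q_1',\ q_2',\ q_2-q_1,\ q_3-q_2\},\qquad
\Omega(\ell)=\sup_{f\in\mathcal U,\ \psi}\Big|\int\psi f\Big|,
$$
where $\psi$ ranges over the 1-separated test functions of one variable at scale $\ell$. Clearly $\Omega(\ell)\le C$.

For a function $f$ of ordered time variables, write $f\approx0$ if there is an absolute constant $L$ such that

$$
\Big|\int\psi f\Big|\le C\{\varepsilon_*\ell^{-9}+\eta\nu+\eta\Omega(\ell)\} \tag{A5}
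$$

for all $\ell$ and all $L$-separated test functions $\psi$ at scale $\ell$. We use the following rules a bounded number of times, so $L$ and $C$ remain bounded.

**Lemma A2.** Let $g$ be either 1 or a regular function of a time variable preceding all the others.

(i) The relation $f\approx0$ is preserved by sums and by multiplication by regular functions.

(ii) It is preserved by inserting or deleting a variable on which $f$ does not depend.

(iii) If $gf'\approx0$ for a function $f$ of one variable, then $g\{f(t)-f(u)\}\approx0$.

(iv) We have $\eta\nu\approx0$, $\eta q_1'\approx0$, $\eta q_2'\approx0$, and $\eta\{q_i(u)-q_j(t)\}\approx0$ for all $i,j\le3$.

*Proof.* Part (i) follows from Leibniz's rule. To insert a variable, integrate it out of the test function. To delete one, multiply the test function by a smooth probability density at scale $\ell$ in that variable. There is room for its support once $L$ is replaced by $2L+1$.

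For (iii), the integral against $\psi$ equals the integral of $gf'(z)$ against $\iint_{u<z<t}\psi\,du\,dt$. A partition of unity in $z$ splits the latter into at most $C/\ell$ pieces, each equal to $C\ell$ times a separated test function.

The first three claims in (iv) hold by definition. For the last, write
$$
q_i(u)-q_j(t)=(q_i-q_2)(u)+\{q_2(u)-q_2(t)\}-(q_j-q_2)(t)
$$
and use (ii) and (iii). ∎

The next lemma replaces the limit $t\downarrow u$ of Section 2.2 by an identity involving three distinct times.

**Lemma A3.** Let $i\in\{1,2\}$ and let $g$ be as in Lemma A2. If $gq_i'\approx0$ and $g\xi_{ii}\approx0$, then $g(q_{i+1}-q_i)\approx0$.

*Proof.* Put $f=q_{i+1}-q_i$ and $Q(u,t)=r_{i+1}(u)f(u)+d_i(u)f(t)$. By (A2),
$$
Q(u,t)=-\xi_{ii}(u,t)+d_i(u)\{q_i(u)-q_i(t)\},
$$
so $gQ\approx0$. For $u<t<t'$, direct expansion gives
$$
r_i(t)r_{i+1}(u)f(u)=r_{i+1}(t)Q(u,t)+d_i(t)Q(u,t')-d_i(u)Q(t,t').
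$$
Multiply by $g/\{r_i(t)r_{i+1}(u)\}$, and delete the variables $t$ and $t'$. ∎

### Proof of Proposition A1

On the support of $w$, the ratios $r_i(t,x)/r_i(t)$ and $q_i(t,x)/q_i(t)$ do not depend on $t$. They differ from one by at most $C\eta$ and $C\eta\nu$, respectively. Substitution in (A2) gives

$$
H_0=\frac{q_2'}{q_2}(u)-\frac{\mu\,\xi_{22}(u,t)}{q_3(t)}
+\eta\big[c_1\{q_2(u)-q_3(t)\}+c_2\{q_3(u)-q_3(t)\}+c_3\nu\big], \tag{A6}
$$

$$
H_k=\frac{q_1'}{q_1}(v)-\tilde\mu_k\,\xi_{1k}(v,t)
+\eta\big[c_{1k}\{q_1(v)-q_{k+1}(t)\}+c_{2k}\{q_2(v)-q_{k+1}(t)\}+c_{3k}\nu\big]. \tag{A7}
$$

The functions $c_j$ and their first two $v$-derivatives are regular. So are the $c_{jk}$ and their first $v$-derivatives. By Lemma A2(iv), the last term of (A6) and its first two $v$-derivatives are $\approx0$. The same holds for the last term of (A7) and its first $v$-derivative. By Lemma A1 and integration by parts, $\partial_v^mH_j\approx0$ for $m\le2$. Below we differentiate only exact identities, never the relation $\approx$.

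*Step 1.* Differentiating $\mu$ gives
$$
\partial_v\mu=-\langle(Z-\mu)Zd_1(v,X)\rangle_2=-\sigma^2d_1(v)+\eta c_4,
$$
where $c_4$ and $\partial_vc_4$ are regular. Also $\eta\xi_{22}\approx0$, by (A2) and Lemma A2(iv). Differentiating (A6) once in $v$ and using (A4) yields $d_1(v)\xi_{22}(u,t)\approx0$. Differentiating it twice then yields $d_1'(v)\xi_{22}(u,t)\approx0$.

For $g=d_1(v)$ or $g=d_1'(v)$, multiplying (A6) by $g$ now gives $gq_2'(u)\approx0$. By Lemma A3,

$$
d_1(v)(q_3-q_2)(t)\approx0,\qquad d_1'(v)(q_3-q_2)(t)\approx0. \tag{A8}
$$

We cannot divide by $d_1$, which may vanish. The next step needs only these products.

*Step 2.* By (A2), $\xi_{12}(v,t)=\xi_{11}(v,t)-d_1(v)(q_3-q_2)(t)$. Apart from the last terms of (A7), $H_1-H_2$ therefore equals
$$
(\tilde\mu_2-\tilde\mu_1)\,\xi_{11}(v,t)-\tilde\mu_2\,d_1(v)(q_3-q_2)(t).
$$
By (A4) and (A8), $\xi_{11}\approx0$. Differentiating the same identity in $v$ and using both parts of (A8) gives $\partial_v\xi_{11}\approx0$.

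Equation (A7) now gives $q_1'\approx0$, and Lemma A3 gives $q_2-q_1\approx0$. By Lemma A2(iii), it follows that $q_i(v)-q_2(t)\approx0$ for $i=1,2$. Since
$$
\partial_v\xi_{11}=r_1(v)q_1'(v)-r_2(v)q_2'(v)+r_1'(v)\{q_1(v)-q_2(t)\}-r_2'(v)\{q_2(v)-q_2(t)\},
$$
we conclude that $q_2'\approx0$.

*Step 3.* Returning to (A6) and using $\mu\ge c$, we obtain $\xi_{22}\approx0$. Lemma A3 gives $q_3-q_2\approx0$. Thus all four functions in $\mathcal U$ satisfy (A5), with one absolute integer $L\ge2$.

*Step 4.* We remove $\Omega$ from the right side of (A5) by an absorption argument of the kind used for elliptic equations (Simon, 1997). A 1-separated test function at scale $L\ell$ is a combination, with total weight at most $C$, of $L$-separated test functions at scale $\ell$. Hence
$$
\Omega(L\ell)\le C\{\varepsilon_*\ell^{-9}+\eta\nu+\eta\Omega(\ell)\},\qquad \ell\le h/(3L).
$$
Decrease $\eta_0$ so that $C\eta_0L^9\le1/2$, and iterate along $\ell=L^{-m}h/3$. The resulting geometric series converge, and the remainder tends to zero because $\Omega$ is bounded. Therefore
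$$
\Omega(h/3)\le C(\varepsilon_*+\eta\nu).
$$

The functions $\log(q_{i+1}/q_i)$ and $q_1'/q_1$ are regular multiples of members of $\mathcal U$. Letting $s$ range over $1,\dots,B-2$ proves (A1) for $\psi$ supported in $[a+h/3,a+2h/3]$. As $a$ ranges over $[a_0/2,1/2]$, the interiors of these intervals cover $[a_0,1/2]$. A fixed partition of unity completes the proof. ∎

### Proof of Theorem 1

Assume $\delta\ne0$, and take $\nu=\max_s\|b(s)\|_2=\|b(s^*)\|_2$. By Assumption 3, $Y=(X-EX)b(s^*)/\nu$ has mean zero, variance at least $1/M$ and fourth moment at most $M$. Hölder's inequality gives $E|Y|\ge M^{-2}$. The Paley–Zygmund inequality, applied to the positive and negative parts of $Y$, gives
$$
\mathrm{pr}(Y\ge c)\ge c,\qquad\mathrm{pr}(Y\le-c)\ge c .
$$

Every coordinate of $V(X)$ has variance at most $C$. Both events therefore keep probability at least $c/2$ when $V(X)-EV(X)$ is restricted to a large fixed cube. Divide this cube into cubes of side $\eta/2$. We find two $(\eta,m_0)$-points $x_+$ and $x_-$, with $m_0=c\eta^{2B-2}$, such that $(x_+-x_-)b(s^*)\ge c\nu$.

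Apply Proposition A1 at both points, with the same smooth probability density $\psi$ supported in $[a_0,1/2]$. Since $b(1)=0$, the integral $\int\psi(e_{s^*}-e_1)$ equals $x_0b(s^*)$ plus a term free of $x_0$. Subtraction gives
$$
c\nu\le C\eta\nu+K\varepsilon(1+\|\delta\|_1/\nu).
$$
Fix $\eta\le\eta_0$ with $C\eta\le c/2$. Then $K$ depends only on $M$ and $B$. As $\nu\le\|\delta\|_1$, we obtain $\nu^2\le C\varepsilon\|\delta\|_1$. Finally, $\|\delta\|_2^2\le4B\nu^2$. ∎

### Proof of Theorem 2

We first show that

$$
\mathrm{pr}(\|\varphi_n-\varphi_{\theta_0}\|_*\le\lambda_n)\ge1-e^{-y}. \tag{A9}
$$

For $m\ge0$, let $W_m$ be the supremum, over $\|\omega\|_1\le2^m$, of the absolute value of the real part of $\varphi_n-\varphi_{\theta_0}$. The functions $\cos z-1$ and $\sin z$ are contractions vanishing at zero, and $\|O\|_\infty\le1$. Symmetrization, the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12) and the maximal inequality for Rademacher sums give
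$$
n^{1/2}EW_m\le\tfrac12+2^{m+2}\{2\log(2p+2B)\}^{1/2}.
$$
By the bounded differences inequality, $W_m\le EW_m+(2z/n)^{1/2}$ with probability at least $1-e^{-z}$. The same bounds hold for the imaginary part.

Take $z=y+(m+2)\log2$, and use a union bound over $m$ and the two parts. For any $\omega$, the least $m\ge0$ with $\|\omega\|_1\le2^m$ satisfies $2^m\le2(1+\|\omega\|_1)$. With probability at least $1-e^{-y}$, we thus have
$$
n^{1/2}\|\varphi_n-\varphi_{\theta_0}\|_*\le2\sqrt2\,\big[2.2+4\{2\log(2p+2B)\}^{1/2}+(2y)^{1/2}\big].
$$
Since $2p+2B\ge8$, this proves (A9).

*Proof of 1.* On the event in (A9), $\theta_0$ is feasible. Hence $\|\varphi_{\hat\theta}-\varphi_{\theta_0}\|_*\le2\lambda_n$ and $\|\Delta\hat\beta\|_1\le\|\Delta\beta_0\|_1+\lambda_n$. Let $\delta=\Delta\hat\beta-\Delta\beta_0$, and let $S$ index the entries of $\Delta\beta_0$ larger than $\lambda_n$ in absolute value. The triangle inequality gives
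$$
\|\delta\|_1\le2|S|^{1/2}\|\delta\|_2+2\|(\Delta\beta_0)_{S^c}\|_1+\lambda_n .
$$
By Theorem 1, $\|\delta\|_2^2\le C\lambda_n\|\delta\|_1$. Consequently
$$
\lambda_n\|\delta\|_1\le C(R_n\lambda_n\|\delta\|_1)^{1/2}+2R_n .
$$
This gives $\lambda_n\|\delta\|_1\le CR_n$, and then $\|\delta\|_2^2\le CR_n$.

*Proof of 2.* Here $R_n\le(k+1)\lambda_n^2$, so every entry of $\delta$ is at most $t_n$ in absolute value. ∎

### Proof of Theorem 3

Let the coordinates of $X$ be independent random signs, and let $Z$ be independent of $X$ and uniform on $\{1,2\}$. Take $T=1$, $\alpha=1$, $\beta(s)=0$ for $s<B$, and $\beta(B)=\gamma$. Assumptions 1–3 hold whenever $\|\gamma\|_1\le1$.

For $k\le p/4$, there are $J$ binary vectors of length $p$ and weight $k$, at pairwise Hamming distance at least $k/2$, with $\log J\ge0.2\,k\log(p/k)$ (Massart, 2007, Lemma 4.10). Let $\gamma$ range over these vectors multiplied by $\{c_0\log(p/k)/n\}^{1/2}$, with $c_0\le1$. Then $\|\gamma\|_1\le1$.

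Reveal $Z$ and all the uncensored exponential gaps between events. Only the last gap depends on $\gamma$. For one subject, the Kullback–Leibler divergence between $\gamma$ and $\gamma'$ is
$$
E\{e^{X(\gamma'-\gamma)}-1-X(\gamma'-\gamma)\}\le2\|\gamma'-\gamma\|_2^2\le4c_0k\log(p/k)/n .
$$
With $c_0=1/40$, the divergences for the whole sample are at most $(\log J)/2$. Under this condition, Birgé's form of Fano's lemma (Massart, 2007, Corollary 2.18) states that every test between the $J$ laws errs with probability at least $0.15$ under one of them. The squared distances between the vectors $\gamma$ are at least $c_0k\log(p/k)/(2n)$, and the result follows. ∎

### Proof of Theorem 4

The proof of Theorem 2 applies unchanged. It therefore suffices to show that

$$
(\tilde\kappa-\kappa)^2\le C(\varepsilon^2+\varepsilon\|\delta\|_1) \tag{A10}
$$

when $\theta,\tilde\theta\in\Theta$ both satisfy Assumption 4 and $\theta$ satisfies Assumption 3. We may assume that $\varepsilon$ is below a small constant.

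Let $A(t)=\int_0^t\alpha(u,1)\,du$, and let $\mathcal L$ be the Laplace transform of the common law in Assumption 4. Then
$$
S_j(t)=\mathrm{pr}(U_1>t\mid T\ge1,X^1=j)=\mathcal L\{e^{\kappa j}A(t)\}.
$$
Both $S_j$ and $\tilde S_j$ are regular on $[a_0/4,1]$. The indicator of $\{X^1=j\}$ is a combination of two complex exponentials of $X^1$, and the conditioning events have probability at least $M^{-4}$. Fourier inversion, as in (A3), gives

$$
\Big|\int\psi(\tilde S_j-S_j)\Big|\le C\varepsilon \tag{A11}
$$

for every regular $\psi$ with compact support in $(0,1)$.

Put $z_0=e^{-M}/(8M)$. Assumption 1 gives $S_j(a_0)\ge\mathcal L(z_0)$ and $S_j(1/2)\le\mathcal L(4z_0)$. Assumption 2 gives $c\le-\mathcal L'\le C$ on $[z_0,4z_0]$. Choose a smooth $\Psi\ge0$ with $\|\Psi\|_{C^7}\le C$, supported in $[\mathcal L(3z_0),\mathcal L(2z_0)]$ and equal to one on the middle third of this interval.

Apply (A11) to fixed densities on $[a_0/2,a_0]$ and $[1/2,3/4]$. By monotonicity, for small $\varepsilon$,
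$$
\tilde S_j(a_0/2)>\mathcal L(2z_0),\qquad\tilde S_j(3/4)<\mathcal L(3z_0).
$$
Thus both $S_j$ and $\tilde S_j$ cross the whole support of $\Psi$ within $[a_0/2,3/4]$. Define
$$
I_j=\int_0^1\Psi\{S_j(t)\}\alpha(t,1)\,dt,\qquad\tilde I_j=\int_0^1\Psi\{\tilde S_j(t)\}\tilde\alpha(t,1)\,dt .
$$
The change of variable $z=e^{\kappa j}A(t)$ gives $c\le I_j\le C$ and $I_0/I_1=e^\kappa$. Similarly $\tilde I_0/\tilde I_1=e^{\tilde\kappa}$.

The difference $\Psi(\tilde S_j)-\Psi(S_j)$ is $\tilde S_j-S_j$ times a regular function supported in $[a_0/2,3/4]$. By (A11),
$$
\tilde I_j/I_j=\int\psi_j\exp(e_1)+O(\varepsilon),\qquad\psi_j=\Psi(S_j)\,\alpha(\cdot,1)/I_j .
$$
Each $\psi_j$ is a regular probability density supported in $[a_0,1/2]$. Both ratios therefore lie between $c$ and $C$, and the primitive $\psi$ of $\psi_0-\psi_1$ that vanishes at zero is supported in $[a_0,1/2]$. Integration by parts gives
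$$
|\tilde\kappa-\kappa|\le C\Big|\int\psi\exp(e_1)\,e_1'\Big|+C\varepsilon .
$$

For any $\nu\in(0,3M]$ with $\nu\ge\max_s\|b(s)\|_2$, the covering argument in the proof of Theorem 1 provides an $(\eta_0,c)$-point. Proposition A1 then yields
$$
|\tilde\kappa-\kappa|\le C(\nu+\varepsilon+\varepsilon\|\delta\|_1/\nu).
$$
Let $\nu$ decrease to the larger of $\max_s\|b(s)\|_2$ and $(\varepsilon\|\delta\|_1)^{1/2}$. By Theorem 1, this number is at most $C(\varepsilon\|\delta\|_1)^{1/2}$, which proves (A10). ∎
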